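# The Wedge Penalty and the Price of Convexity in Adaptive Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a regression vector whose components are listed in decreasing order of importance. Micchelli, Morales and Pontil proposed the wedge penalty for this task. We ask how much can be gained by replacing it with an arbitrary convex function.

We prove that every convex penalty is dominated by a weighted wedge penalty, in maximum risk on all the nested coordinate subspaces at once. We then determine the best oracle inequality that a convex penalty can satisfy. A leading constant $K<2$ forces a remainder of about $(1-K/2)^2n$ in dimension $n$, whereas for $K=2$ the best remainder is $\frac14\log n+O(1)$. The wedge penalty attains both bounds. We also show that no convex penalty attains Pinsker's constant on Sobolev ellipsoids of unknown radius. Finally, tuning the regularization parameter on the data does not bring the leading constant down to one.

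## 1 Introduction

A basic problem in statistics and signal processing is to estimate a vector $\beta\in\mathbb R^n$ from the observation
$$y=\beta+\xi,\tag{1.1}$$
where $\xi$ is a standard Gaussian vector. This is linear regression with orthogonal design and unit noise level.

The components of $\beta$ often come in a natural order, and the early ones are expected to matter most. Two benchmarks are then customary:
$$\mathcal O_{\rm sel}(\beta)=\min_{0\le k\le n}\Big\{k+\sum_{i>k}\beta_i^2\Big\},\qquad 
\mathcal O_{\rm mon}(\beta)=\min_{1\ge h_1\ge\dots\ge h_n\ge0}\sum_{i}\big((1-h_i)^2\beta_i^2+h_i^2\big).$$
The first is the risk of the best truncation of $y$, and the second that of the best monotone linear filter. Estimators of James–Stein type match these benchmarks with leading constant $1+o(1)$ and a small remainder [2, 3]. Such adaptive filters attain the exact minimax constant of Pinsker [13] on Sobolev ellipsoids with unknown parameters [3, 7].

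In this paper we ask how well one can do with a convex program
$$\hat\beta(y)=\operatorname{argmin}\{\|y-b\|^2+2R(b):b\in\mathbb R^n\}.\tag{1.2}$$
Micchelli, Morales and Pontil [10] associate with each convex cone $\Lambda$ in the open positive orthant the norm
$$\Omega(b|\Lambda)=\inf\Big\{\frac12\sum_i\Big(\frac{b_i^2}{\lambda_i}+\lambda_i\Big):\lambda\in\Lambda\Big\}.$$
For ordered components they use the wedge $W=\{\lambda:\lambda_1\ge\dots\ge\lambda_n>0\}$. We show that the choice $R=\Omega(\cdot|W)$ gives
$$\mathbb E\|\hat\beta-\beta\|^2\le 2\,\mathcal O_{\rm mon}(\beta)+\tfrac14\log n+C\qquad\text{for all }\beta\in\mathbb R^n .$$
No convex penalty lowers the constant $2$ with a remainder $o(n)$, and none keeps the constant $2$ while lowering the constant $\frac14$.

The factor two has a simple source. To be accurate at $\beta=0$, the estimator must subtract from $y$ a vector whose first $k$ components have squared length about $k$. Convexity forces it to subtract at least as much from some large signal carried by these components. That signal then suffers squared bias $k$ in addition to variance $k$.

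Oracle inequalities for the norms $\Omega(\cdot|\Lambda)$ were obtained in [16, 17], without a comparison with all other penalties. On the side of lower bounds, the work nearest to ours is that of Bellec [1], who isolates the two effects above as the noise barrier and the large signal bias. Oymak and Hassibi [11] express the limiting risk of a given penalty as a mean squared distance to its subdifferential. Our Lemma 2.1 is a variant of these ideas. A factor two between two particular rules, block soft thresholding and James–Stein shrinkage, appears in [6]. Celentano and Montanari [4] bound the risk of convex penalties from below under Gaussian design, in terms of the distribution of the coefficients, and [5] shows that convex penalties are admissible up to a universal constant. As far as we know, neither the optimal convex penalty for ordered sparsity nor its exact cost has been identified before.

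The plan is as follows. Section 2 studies the risk of a general penalty at large signals. Section 3 proves the domination theorem, and Section 4 derives the best oracle inequality. Section 5 treats Sobolev ellipsoids. Up to that point the penalty is fixed before $y$ is observed, and Section 6 allows it to be tuned. One technical proof is left to the appendix.

## 2 Risk function

We begin with notation. We write $\mathbb N_n=\{1,\dots,n\}$ and $t_+=\max(t,0)$, and $\|\cdot\|$ is the Euclidean norm. Products, quotients and powers of vectors are componentwise. The first $k$ and last $n-k$ components of $x$ form the vectors $x_{\le k}$ and $x_{>k}$, and $V_k=\{\beta:\beta_{>k}=0\}$. The letter $C$ denotes absolute constants.

A *penalty* is a proper closed convex function $R:\mathbb R^n\to(-\infty,\infty]$, into which the regularization parameter has been absorbed. Its *residual* and *risk* are
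$$u(y)=y-\hat\beta(y),\qquad \mathcal E_R(\beta)=\mathbb E\|\hat\beta(y)-\beta\|^2=\mathbb E\|\xi-u(\beta+\xi)\|^2 .$$
We use the following standard facts [14, §31]. We have $u(y)\in\partial R(\hat\beta(y))$, and every subgradient of $R$ is a value of $u$. The map $u$ is 1-Lipschitz and is the gradient of a convex function $M$. If $R$ is the support function of a closed convex set, then $u$ is the projection onto that set.

In particular $u$ is monotone, that is, $\langle u(y)-u(y'),y-y'\rangle\ge0$. Hence $u_i$ is nondecreasing in $y_i$, and
$$\mathbb E\,\xi_iu_i(y)\ge0,\qquad i\in\mathbb N_n.\tag{2.1}$$

Let $B$ be the closure of the range of $u$. For $e\in\mathbb R^n$, let $F(e)$ be the set of maximizers of $\langle e,\cdot\rangle$ on $B$. The distance to the empty set is infinite.

**Lemma 2.1.** *For every $e\in\mathbb R^n$ and every norm $|\cdot|$, with its associated distance,*
$$\liminf_{t\to\infty}\mathbb E|\xi-u(te+\xi)|^2\ge\mathbb E\operatorname{dist}^2(\xi,F(e)).$$

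**Proof.** Fix $\xi$, and let $z$ be a cluster point of $u(te+\xi)$ as $t\to\infty$. For every $y'$ we have $\langle u(te+\xi)-u(y'),\,e+(\xi-y')/t\rangle\ge0$. In the limit $\langle z,e\rangle\ge\langle u(y'),e\rangle$, so $z\in F(e)$. The claim follows from Fatou's lemma. ∎

A first consequence is a statistical description of all the cone penalties of [10].

**Proposition 2.1.** *Let $\Lambda$ be a nonempty convex cone in the open positive orthant, and let $\rho>0$. The following are equivalent.*

(a) *For all $\beta\in\mathbb R^n$ and $\lambda\in\Lambda$, we have $\mathbb E\sum_i\lambda_i(\hat\beta_i-\beta_i)^2\le(1+\rho^2)\sum_i\lambda_i$.*

(b) *$R$ is finite and $|R(b)-R(b')|\le\rho\,\Omega(b-b'|\Lambda)$ for all $b,b'$.*

**Proof.** Fix $\lambda\in\Lambda$ and put $|z|^2=\sum_i\lambda_iz_i^2$. We claim that
$$\sup_\beta\mathbb E|\hat\beta-\beta|^2=\sum_i\lambda_i+\sup_{z\in B}|z|^2 .$$
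The inequality $\le$ follows from (2.1). For the converse, note that if $z\in B$ then every $z'\in F(\lambda z)$ has $|z'|\ge|z|$. If $B$ is unbounded, Lemma 2.1 shows that the left side is infinite. Otherwise we choose $z$ with $|z|$ maximal, so that $F(\lambda z)=\{z\}$, and the lemma gives the claim.

The dual norm of $\Omega(\cdot|\Lambda)$ is $\sup_{\lambda\in\Lambda}(\sum_i\lambda_iz_i^2/\sum_i\lambda_i)^{1/2}$ [10, Proposition 2.4]. Thus (a) says that all subgradients of $R$ have dual norm at most $\rho$, which is equivalent to (b). ∎

So $\rho\,\Omega(\cdot|\Lambda)$ is the largest penalty vanishing at the origin whose risk, under every loss with weights in $\Lambda$, is at most $1+\rho^2$ times that of least squares.

## 3 Wedge penalty

To compare the wedge with an arbitrary penalty we allow it to carry weights.

**Definition 3.1.** Let $0=a_0\le a_1\le\dots\le a_n\le\infty$. The *weighted wedge penalty* $\Omega_a$ is the support function of
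$$B_a=\{z:\|z_{\le k}\|^2\le a_k,\ k\in\mathbb N_n\}.$$
If $a_k=\infty$ we set $m_k(a)=\infty$. Otherwise we set
$$Z_k=\Big\{(z_{k+1},\dots,z_n):\sum_{i=k+1}^{l}z_i^2\le a_l-a_k\ \text{ for all } l>k\Big\},\qquad m_k(a)=k+a_k+\mathbb E\operatorname{dist}^2(\xi_{>k},Z_k).$$

When $a_n$ is finite,
$$\Omega_a(b)=\inf\Big\{\frac12\sum_i\Big(\frac{b_i^2}{\lambda_i}+(a_i-a_{i-1})\lambda_i\Big):\lambda\in W\Big\}.$$
Indeed, the conjugate of the right side is $\sup_{\lambda\in W}\frac12\sum_i\lambda_i(z_i^2-a_i+a_{i-1})$. By summation by parts, this is zero on $B_a$ and infinite elsewhere. In particular $a_k=\rho^2k$ gives $\rho\,\Omega(\cdot|W)$. One may also view $\Omega_a$ as the latent group Lasso [8] with the nested groups $\mathbb N_k$.

**Theorem 3.1.** (a) *For $R=\Omega_a$, every $\beta\in\mathbb R^n$ and $0\le k\le n$,*
$$\mathcal E_R(\beta)\le m_k(a)+\|\beta_{>k}\|^2-2\sum_{i\le k}\mathbb E\,\xi_iu_i(y).\tag{3.1}$$

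(b) *For every penalty $R$ there is a sequence $a$ such that, simultaneously for $0\le k\le n$,*
$$\sup_{\beta\in V_k}\mathcal E_R(\beta)\ \ge\ m_k(a)\ =\ \sup_{\beta\in V_k}\mathcal E_{\Omega_a}(\beta).$$
*One may take $a_k=\sup_y\|u(y)_{\le k}\|^2$.*

**Proof.** (a) We may assume that $a_k<\infty$. Since $u\in B_a$,
$$\mathbb E\|(\xi-u)_{\le k}\|^2\le k+a_k-2\sum_{i\le k}\mathbb E\,\xi_iu_i .$$
For the other components, put $b=\hat\beta_{>k}$ and take $z\in Z_k$. The vector $(u_{\le k},z)$ lies in $B_a$, and $u$ is the projection of $y$ onto $B_a$. Hence $\langle b,z-u_{>k}\rangle\le0$. As $b-\beta_{>k}=(\xi-u)_{>k}$, we get
$$\begin{aligned}\|b-\beta_{>k}\|^2&=\|\beta_{>k}\|^2-\|b\|^2+2\langle b,(\xi-u)_{>k}\rangle\\&\le\|\beta_{>k}\|^2-\|b\|^2+2\langle b,\xi_{>k}-z\rangle\le\|\beta_{>k}\|^2+\|\xi_{>k}-z\|^2 .\end{aligned}$$
Minimizing over $z$ and taking expectations gives (3.1).

(b) Define $a$ as stated, so that $B\subseteq B_a$. Suppose first that $a_k=\infty$. For $z\in B$ and $e=(z_{\le k},0)\in V_k$, every point of $F(e)$ has norm at least $\|z_{\le k}\|$. By Lemma 2.1 the risk is unbounded on $V_k$.

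Now suppose that $a_k<\infty$. Choose $w$ in the closure of $\{z_{\le k}:z\in B\}$ with $\|w\|^2=a_k$, and let $e=(w,0)$. The supremum of $\langle e,\cdot\rangle$ on $B$ is $a_k$. Hence every $z\in F(e)$ has $z_{\le k}=w$, and then $z_{>k}\in Z_k$ because $z\in B_a$. Lemma 2.1 gives
$$\sup_{V_k}\mathcal E_R\ge\mathbb E\|\xi_{\le k}-w\|^2+\mathbb E\operatorname{dist}^2(\xi_{>k},Z_k)=m_k(a).$$
Applied to $\Omega_a$, this construction returns the same sequence $a$. Together with (3.1) and (2.1), this proves the equality. ∎

The exchange of $u_{>k}$ for $z$ in part (a) is a dual form of weak decomposability [17]. Part (b) applies, for instance, to the hierarchical group Lasso [19] with arbitrary weights. For a path and this criterion, it therefore decides the choice between the two group Lasso formulations compared in [18].

We now turn to the unweighted wedge and recall its explicit form [10, Theorem 4.1 and Section 6]. For $x$ with nonzero components, let $\lambda(x)\in W$ be the minimizer defining $\Omega(x|W)$. Its level sets partition $\mathbb N_n$ into intervals, called blocks. On each block, $\lambda_i(x)^2$ is the mean of $x^2$. The mean over an initial segment of the block is no larger, and so the mean over a terminal segment is no smaller. The residual of $\rho\,\Omega(\cdot|W)$ is
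$$u_i(y)=\frac{\rho\,y_i}{\max(\lambda_i(y),\rho)}.\tag{3.2}$$

Let $\delta_n(\rho)$ be the risk of this penalty at $\beta=0$, with $\delta_0=0$. For $a_k=\rho^2k$ we then have $m_k(a)=(1+\rho^2)k+\delta_{n-k}(\rho)$. We compute $\delta_n$ from a fluctuation identity, as is done for isotonic regression in [15].

**Lemma 3.1.** *For $\rho>0$,*
$$\delta_n(\rho)=\sum_{j=1}^n\frac1j\,\mathbb E\big(\|\xi_{\le j}\|-\rho\sqrt j\big)_+^2 .$$
*Uniformly in $n\ge1$ and $1\le\rho\le2$, this equals $\frac14\log\min\{n,(\rho-1)^{-2}\}+O(1)$.*

**Proof.** By (3.2), $\|\hat\beta(\xi)\|^2=\sum_i(\lambda_i(\xi)-\rho)_+^2$. By the block structure, for every real $t$,
$$\sum_i(\lambda_i(\xi)^2-t)_+=\max_{0\le j\le n}\sum_{i\le j}(\xi_i^2-t).$$
Kac's formula [9] states that $\mathbb E\max_{0\le j\le n}S_j=\sum_{j=1}^n\mathbb E(S_j)_+/j$ for a random walk started at zero with integrable i.i.d. steps. Hence
$$\mathbb E\sum_i(\lambda_i(\xi)^2-t)_+=\sum_j\mathbb E\big(\|\xi_{\le j}\|^2/j-t\big)_+ .$$
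The first claim follows on integrating, since $(\sqrt x-\rho)_+^2=\frac\rho2\int_{\rho^2}^\infty(x-t)_+t^{-3/2}dt$.

For the second, put $G_j=\|\xi_{\le j}\|-\sqrt j$ and $T_j=(\|\xi_{\le j}\|^2-j)/(2\sqrt j)$. Then $T_j=G_j+G_j^2/(2\sqrt j)$, and each moment of $G_j$ is bounded uniformly in $j$. By the nonuniform Berry–Esseen theorem [12], the distribution function of $T_j$ differs at $x$ from that of $N(0,\frac12)$ by at most $Cj^{-1/2}(1+|x|)^{-3}$. It follows that
$$\mathbb E(G_j-x)_+^2=\tfrac14+O(j^{-1/2}+x),\qquad 0\le x\le1 .$$
Gaussian concentration also gives $\mathbb E(G_j-x)_+^2\le2e^{-x^2/2}$ for $x\ge0$. We take $x=(\rho-1)\sqrt j$, use the first estimate when $x\le1$ and the second otherwise, and sum over $j$. ∎

## 4 Oracle inequalities

Let $\mathcal O$ be either $\mathcal O_{\rm sel}$ or $\mathcal O_{\rm mon}$. The smallest remainder compatible with the leading constant $K$ is
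$$\Delta_n(K)=\inf_R\ \sup_{\beta\in\mathbb R^n}\{\mathcal E_R(\beta)-K\,\mathcal O(\beta)\},$$
where the infimum is over all penalties.

**Theorem 4.1.** *For either benchmark, uniformly in $n$ and $K$,*
$$\Delta_n(K)=\begin{cases}(1-K/2)^2\,n+O(n^{4/5}),&1\le K\le2,\\[3pt] \frac14\log\min\{n,(K-2)^{-2}\}+O(1),&2\le K\le3.\end{cases}$$
*Within these errors the infimum is attained by $\rho\,\Omega(\cdot|W)$, with $\rho=K/2$ in the first case and $\rho=\sqrt{K-1}$ in the second.*

The proof needs some preparation. Given $\beta$, let $r=\lambda(\sqrt{1+\beta^2})$, so that $r_1\ge\dots\ge r_n\ge1$. Summation by parts on each block gives
$$\sum_iw_i(r_i^2-1)\le\sum_iw_i\beta_i^2\qquad\text{for every nondecreasing }w.\tag{4.1}$$
We take $w=(1-h)^2$ and use $(1-h_i)^2(r_i^2-1)+h_i^2\ge1-r_i^{-2}$ to obtain
$$\mathcal O_{\rm sel}(\beta)\ge\mathcal O_{\rm mon}(\beta)\ge\sum_i(1-r_i^{-2}).\tag{4.2}$$
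The next lemma, proved in the appendix, says that the wedge estimator is close to a linear filter.

**Lemma 4.1.** *Let $\frac12\le\rho\le\sqrt2$, suppose that $r_i\ge\rho$ for all $i\le k$, and put $U=\sum_{i\le k}r_i^{-2}$. Then the residual (3.2) satisfies*
$$\mathbb E\sum_{i\le k}\big(u_i-\rho y_i/r_i\big)^2\le C(1+U)^{3/5}.$$

For $c\in[0,1]^k$, (2.1) gives $\sum_{i\le k}\mathbb E\xi_iu_i\ge\sum_{i\le k}c_i\mathbb E\xi_iu_i$. Moreover $\mathbb E\xi_iy_i=1$. Under the hypotheses of the lemma, (3.1) and the Cauchy–Schwarz inequality therefore bound the risk of $R=\rho\,\Omega(\cdot|W)$ by
$$\mathcal E_R(\beta)\le(1+\rho^2)k-2\rho\sum_{i\le k}\frac{c_i}{r_i}+\|\beta_{>k}\|^2+\delta_{n-k}(\rho)+C\|c\|(1+U)^{3/10}.\tag{4.3}$$

**Proof of Theorem 4.1.** We prove the two upper bounds and then the two lower bounds.

*Step 1.* Let $K\le2$ and $\rho=K/2$. With $k=n$ and all $c_i=1$, (4.3) gives
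$$\mathcal E_R(\beta)\le(1-\rho)^2n+2\rho\sum_i(1-1/r_i)+Cn^{4/5}.$$
By (4.2), the middle term is at most $K\mathcal O(\beta)$.

*Step 2.* Let $K\ge2$ and $\rho=\sqrt{K-1}$. Let $k$ be the number of indices with $r_i\ge\sqrt2$, and take $c_i=\sqrt2/r_i$. The indices $i>k$ form a union of blocks, so
$$\|\beta_{>k}\|^2=\sum_{i>k}(r_i^2-1)\le2\sum_{i>k}(1-r_i^{-2}).$$
Now (4.2) and (4.3) yield
$$\mathcal E_R(\beta)-K\mathcal O(\beta)\le\delta_n(\rho)-(2\sqrt2\rho-K)U+C(1+U)^{4/5}.$$
Since $2\sqrt2\rho-K=1-(\sqrt2-\rho)^2\ge\frac45$, the right side is at most $\delta_n(\rho)+C$. We conclude by Lemma 3.1, because $\rho-1\ge(K-2)/3$.

*Step 3.* Let $R$ be any penalty with $\mathcal E_R\le K\mathcal O+\Delta$, where $\Delta<\infty$. On $V_k$ we have $\mathcal O\le k$. Hence Theorem 3.1 provides a sequence $a$ with
$$a_k+\mathbb E\operatorname{dist}^2(\xi_{>k},Z_k)\le(K-1)k+\Delta,\qquad0\le k\le n.\tag{4.4}$$
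Using $k=0$ and Jensen's inequality, we find that $\Delta>0$ and
$$\sqrt\Delta\ge\mathbb E\|\xi\|-\sqrt{a_n}\ge\sqrt{n-1}-\sqrt{(K-1)n+\Delta}.$$
Thus either $\Delta\ge n-1$ or, after squaring, $2\sqrt{n\Delta}\ge(2-K)n-1$. For $K\le2$, both alternatives imply $\Delta\ge(1-K/2)^2n-1$.

*Step 4.* Let $K\ge2$ and $N=\min\{n,(K-2)^{-2}\}$. We may assume that $\Delta\le\sqrt n$. Put $\tau^2=K-1+2\Delta/n$, so that $1\le\tau^2\le1+3/\sqrt N$.

Choose $k\in\{0,\dots,n\}$ maximizing $a_k-\tau^2k$. Comparison with the index zero and (4.4) give
$$2\Delta k/n\le a_k-(K-1)k\le\Delta .$$
Hence $k\le n/2$ and $a_k\ge(K-1)k$. By maximality we also have $a_l-a_k\le\tau^2(l-k)$ for all $l>k$. Therefore (4.4) and Lemma 3.1 imply
$$\Delta\ge\mathbb E\operatorname{dist}^2(\xi_{>k},Z_k)\ge\delta_{n-k}(\tau)\ge\tfrac14\log N-C.\qquad∎$$

The lower bounds in Theorems 3.1 and 4.1 use only the monotonicity of $u$. They therefore hold for every estimator that is a 1-Lipschitz function of $y$.

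Both theorems also extend to the prediction error under any design $X$ of full column rank, provided that the penalty may depend on $X$. Write $X=OT$, where $O$ has orthonormal columns and $T$ is upper triangular. The change of variable $\beta\mapsto T\beta$ preserves convexity and each $V_k$, and it reduces the problem to (1.1). The benchmarks are then evaluated at $T\beta$, and the optimal penalty in Theorem 4.1 is $\rho\,\Omega(Tb|W)$.

## 5 Sobolev ellipsoids

The lower bounds above use arbitrarily large signals. We now show that a loss persists on bounded smoothness classes.

Fix $\alpha>0$ and put $p=2\alpha+1$ and $N_n=n^{1/p}$. For $Q>0$ let
$$\Theta_n(Q)=\Big\{\beta:\sum_ii^{2\alpha}\beta_i^2\le nQ\Big\},\qquad P(Q)=(pQ)^{1/p}\Big(\frac{p-1}{p+1}\Big)^{1-1/p}.$$
This is the usual Sobolev ellipsoid for sample size $n$, rescaled to unit noise. Its minimax risk is $(P(Q)+o(1))N_n$ [13].

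**Definition 5.1.** A sequence of penalties $R_n$ is *$K$-adaptive* if, for every $Q>0$,
$$\limsup_{n\to\infty}N_n^{-1}\sup_{\beta\in\Theta_n(Q)}\mathcal E_{R_n}(\beta)\le K\,P(Q).$$

The penalties may depend on $\alpha$. For unrestricted estimators the value $K=1$ is attainable [7]. To state our result we set $\gamma=2/(3p)$ and $A=2\,\Gamma(\frac13)(\frac32)^{4/3}\approx9.20$, where $\Gamma$ is Euler's function, and define
$$\overline K_\alpha=\Big(\frac{2p+2}{p+2}\Big)^{1-1/p},\qquad
\underline K_\alpha=\begin{cases}1+\dfrac{\alpha(1-\alpha^2)}{(2-\alpha)^2},&\alpha<1,\\[8pt] 2\,\Gamma(1-\gamma)\,\gamma^{\gamma}A^{-1/p}\Big(\dfrac{p+1}{p-1}\Big)^{1-1/p},&\alpha\ge1.\end{cases}$$

**Theorem 5.1.** (a) *The penalty $\Omega(\cdot|W)$ is $\overline K_\alpha$-adaptive for every $\alpha>0$.*

(b) *Every $K$-adaptive sequence of penalties has $K\ge\underline K_\alpha>1$.*

(c) *If, in addition, $\sup_{V_k}\mathcal E_{R_n}\le2k+o(N_n)$ uniformly in $0\le k\le n$, then $K\ge\overline K_\alpha$. In particular, the constant in (a) is exact.*

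The two constants are close, as the following values show. They are rounded outward.

| $\alpha$ | $1/2$ | $1$ | $2$ | $3$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\underline K_\alpha$ (lower bound for all penalties) | 1.16 | 1.29 | 1.48 | 1.58 | 2 |
| $\overline K_\alpha$ (wedge penalty) | 1.23 | 1.37 | 1.54 | 1.64 | 2 |

For the lower bounds we use Gaussian priors. Let the $\beta_i$ be independent centered Gaussians with variances $r_i^2-1$, where now the $r_i\ge1$ are given numbers. Then $y=rg$ for a standard Gaussian vector $g$. Given $y$, the variable $\xi_i$ has mean $g_i/r_i$ and variance $1-r_i^{-2}$. Hence the Bayes risk of any estimator with residual $u$ is
$$\sum_i(1-r_i^{-2})+\mathbb E\|u(rg)-g/r\|^2.\tag{5.1}$$

We call $r:(0,\infty)\to[1,\infty)$ a *profile* if it has the following properties:

- it is nonconstant, nonincreasing and locally Lipschitz;
- $r^2-1$ is integrable;
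- $x^{p-1}(r(x)^2-1)$ is at most a multiple of $(1+x)^{-3/2}$.

We put $Q(r)=\int_0^\infty x^{p-1}(r^2-1)\,dx$. We denote by $b_n(N)$ the Bayes risk of $R_n$ when $r_i=r(i/N)$.

**Lemma 5.1.** *If $R_n$ is $K$-adaptive, then $\mathcal E_{R_n}(0)=o(N_n)$. For every profile, $b_n(\nu N_n)/N_n$ is bounded uniformly in $n$ and $\nu\in(0,1]$, and its upper limit is at most $K\nu P(Q(r))$.*

**Proof.** The first claim follows by letting $Q\to0$. Since $u$ is 1-Lipschitz, $\mathcal E_{R_n}(\beta)\le2\mathcal E_{R_n}(0)+2\|\beta\|^2$. Under the prior,
$$\mathbb E\|\beta\|^4\le3(\mathbb E\|\beta\|^2)^2=O(N_n^2),$$
which gives the uniform bound.

For fixed $\nu$, the variable $n^{-1}\sum_ii^{p-1}\beta_i^2$ has mean tending to $\nu^pQ(r)$ and variance $O(1/N_n)$. So for $Q>Q(r)$ the event $\beta\notin\Theta_n(\nu^pQ)$ has probability $o(1)$. By the Cauchy–Schwarz inequality it contributes $o(N_n)$ to the Bayes risk. On its complement the risk is at most $(K\nu P(Q)+o(1))N_n$. Let $Q$ decrease to $Q(r)$. ∎

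**Proof of Theorem 5.1.** (a) Let $\beta\in\Theta_n(Q)$ and $r=\lambda(\sqrt{1+\beta^2})$. Apply (4.3) with $\rho=1$, all $c_i=1$ and $k=\lceil N_n\log n\rceil$. Since $\|\beta_{>k}\|^2\le nQk^{1-p}$, the risk is at most $2\sum_i(1-1/r_i)+o(N_n)$, uniformly in $\beta$.

For $N>0$ put $v_i=\min\{1,(i/N)^{(p-1)/3}\}$. The arithmetic–geometric mean inequality gives $v_i^3r_i^2+2/r_i\ge3v_i$. Together with (4.1), this yields
$$2\sum_i\Big(1-\frac1{r_i}\Big)\le\sum_iv_i^3\beta_i^2+\sum_i(2-3v_i+v_i^3)\le\frac{nQ}{N^{p-1}}+\frac{2(p-1)^2}{p(p+2)}N,$$
where the last sum was bounded by an integral. The minimum over $N$ is $\overline K_\alpha P(Q)N_n$.

(b) We compare the priors along a continuum of bandwidths $N$. For a profile $r$, put
$$t=r-1,\qquad q=1-1/r,\qquad d(x)=-xr'(x),$$
and suppose that $d$ is nonincreasing and square integrable. We claim that
$$K\,P(Q(r))\ \ge\ J:=\int(1-r^{-2})+\frac{(\int qd)^2}{\int d^2}.\tag{5.2}$$

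We use the same letters for the vectors of values at the points $i/N$. Recall that $u=\nabla M$, and define
$$D(N)=\mathbb E\big[M(rg)-M(g)-\langle g,tg\rangle\big].$$
This function is locally Lipschitz, and $ND'(N)=\mathbb E\langle u(rg)-g,dg\rangle$ almost everywhere. Since $M$ is convex with a 1-Lipschitz gradient,
$$0\le M(rg)-M(g)-\langle u(g),tg\rangle\le\tfrac12\|tg\|^2 .$$
Moreover $\|t\|^2=O(N)$. So for $N\le N_n$, Lemma 5.1 gives
$$|\mathbb E\langle u(g)-g,tg\rangle|\le\mathcal E_{R_n}(0)^{1/2}\|t\|=o(N_n).\tag{5.3}$$
For fixed $\eta\in(0,1)$ it follows that
$$D(N_n)-D(\eta N_n)\ge-O(\eta N_n)-o(N_n).\tag{5.4}$$

Let $\kappa=\int qd/\int d^2$. In (5.1) we use the inequality $\|z\|^2\ge2\kappa\langle z,dg\rangle-\kappa^2\|dg\|^2$ with $z=u(rg)-g+qg$. This gives
$$b_n(N)\ge\sum_i\big(1-r_i^{-2}+2\kappa q_id_i-\kappa^2d_i^2\big)+2\kappa ND'(N).$$
The sum consists of Riemann sums of monotone integrable functions, and $n/N_n\to\infty$. So it equals $N(J+o(1))$, uniformly for $\eta N_n\le N\le N_n$. We integrate against $dN/N$ over this range and divide by $N_n$. By (5.4), Lemma 5.1 and Fatou's lemma,
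$$(1-\eta)KP(Q(r))\ge(1-\eta)J-O(\eta).$$
Letting $\eta\to0$ proves (5.2).

For $\alpha<1$ we take Pinsker's profile $r(x)=\max(1,x^{-\alpha/2})$. Then
$$P(Q(r))=\int(1-r^{-2})=\frac{\alpha}{\alpha+1},\qquad\frac{(\int qd)^2}{\int d^2}=\frac{\alpha^2(1-\alpha)}{(2-\alpha)^2},$$
which gives $K\ge\underline K_\alpha>1$.

For $\alpha\ge1$ we choose the profile so that $d$ is proportional to $q$. Define $t(x)>0$ by $x=(te^t)^{-\gamma}$. Then $t$ grows logarithmically as $x\to0$, and $t\le x^{-3p/2}$. Thus $r=1+t$ is a profile, and differentiation gives $d=q/\gamma$. Changing variables to $t$, we find
$$J=2\int q\,dx=2\gamma\int_0^\infty(te^t)^{-\gamma}dt=2\,\Gamma(1-\gamma)\gamma^\gamma,\qquad pQ(r)=2\int_0^\infty(te^t)^{-2/3}(1+t)\,dt=A.$$
Hence $K\ge\underline K_\alpha$. Finally, for $p\ge3$ we have $\Gamma(1-\gamma)\ge1$, $\gamma\log\gamma\ge-0.335$ and $(1-\frac1p)\log\frac{p+1}{p-1}\ge\frac4{3p}$. Since $\log A\le2.22$,
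$$\log\underline K_\alpha\ge0.693-0.335-\tfrac13\big(2.22-\tfrac43\big)>0.$$

(c) By Theorem 3.1 there is $\Delta=o(N_n)$ such that $\|u(y)_{\le k}\|^2\le k+\Delta$ for all $y$ and $k$. Take a bounded profile and $N=N_n$, and write $u=u(rg)$. Summation by parts gives $\sum_it_iu_i^2\le\sum_it_i+t_1\Delta$. Monotonicity gives $\langle u-u(g),tg\rangle\ge0$. With (5.3), these imply
$$\mathbb E\sum_it_i(u_i-g_i)^2=\mathbb E\sum_it_i(u_i^2-g_i^2)-2\,\mathbb E\langle u-g,tg\rangle\le o(N_n).$$
Since $q\le t$, the Cauchy–Schwarz inequality shows that $\mathbb E\langle u-g,qg\rangle=o(N_n)$. By (5.1), $b_n(N_n)\ge2\sum_iq_i-o(N_n)$. Lemma 5.1 then gives $KP(Q(r))\ge2\int q$.

We apply this to bounded truncations of $\max(1,x^{-(p-1)/3})$. As the truncation is removed, both $2\int q$ and $pQ(r)$ tend to $2(p-1)/(p+2)$. Hence $K\ge\overline K_\alpha$. The wedge penalty satisfies the hypothesis of (c) by Theorem 4.1. ∎

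## 6 Regularization parameter

In practice one computes the estimators $\hat\beta_\rho$ for the penalties $\rho R$, $\rho>0$, and chooses $\rho$ from the data. The resulting residual need not be monotone, so the preceding lower bounds do not apply. We show that the leading constant still cannot be one.

We also consider the graph penalty of [10] for $\ell$ disjoint paths $J_1,\dots,J_\ell$, each with $s$ vertices. It is a sum of wedge penalties. By Theorem 4.1, its risk at $\rho=1$ is at most twice the sum of the $\ell$ benchmarks plus $O(\ell\log 2s)$. For large $\ell$, no tuning of any convex penalty improves this factor.

**Theorem 6.1.** (a) *There is $c>0$ such that, for all large $n$, every penalty $R$ and every measurable rule $\rho(y)>0$,*
$$\sup_\beta\big\{\mathbb E\|\hat\beta_{\rho(y)}-\beta\|^2-\mathcal O_{\rm mon}(\beta)\big\}\ge cn.$$

(b) *Let $n=\ell s$, and let $\Sigma$ be the set of vectors supported on a single path. For fixed $\ell$ and $s\to\infty$, uniformly over finite convex functions $R$,*
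$$\sup_{\beta\in\Sigma}\mathbb E\inf_{\rho>0}\|\hat\beta_\rho-\beta\|^2\ge\Big(2-\frac1\ell-o(1)\Big)s.$$

**Proof.** (a) Suppose that the supremum is at most $o(n)$ along some sequence of dimensions, penalties and rules. Let $r$ equal $4$ on the first $\lfloor n/2\rfloor$ indices and $1$ on the others, and let $r'$ equal $2$ everywhere.

The filter $1-r^{-2}$ is monotone, so the prior mean of $\mathcal O_{\rm mon}$ is at most $\sum_i(1-r_i^{-2})$. By (5.1), the residual $u$ and estimate $b$ at $y=rg$ satisfy
$$u=g/r+o_{\mathbb P}(\sqrt n),\qquad b=(r-1/r)g+o_{\mathbb P}(\sqrt n)$$
in Euclidean norm. The same holds for $u',b'$ at $y'=r'g$, with $r'$ in place of $r$. By the law of large numbers, in probability,
$$\tfrac2n\langle u,b'-b\rangle\to\tfrac{15}{16},\qquad\tfrac2n\langle u',b-b'\rangle\to\tfrac38 .$$
But $u$ and $u'$ are positive multiples of subgradients of $R$ at $b$ and $b'$. So with probability tending to one, $R(b')>R(b)$ and $R(b)>R(b')$, a contradiction.

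(b) Let $G=\{x:\sum_j\|x_{|J_j}\|\le1\}$. For $t>0$, the maximum of $R$ on $tG$ is attained at an extreme point $te_t$, where $e_t\in\Sigma$ is a unit vector. Along a sequence $t\to\infty$ we may assume that $e_t\to e$, with $e$ supported on $J_1$, say.

Any $v\in\partial R(te_t)$ satisfies $\langle v,x-e_t\rangle\le0$ on $G$, and hence $\langle v,e_t\rangle\ge\|v\|/\sqrt\ell$. Put $\beta_t=(t+\sqrt t)e_t$. If $\|b-\beta_t\|\le\sqrt{t/\ell}$, then $\langle v,b-te_t\rangle\ge0$, and so $R(b)\ge\max_{tG}R$. If such a vector $b$ is one of the estimates $\hat\beta_\rho$, its residual therefore satisfies $\langle u,x-b\rangle\le0$ for all $x\in tG$. That is,
$$\max_j\|u_{|J_j}\|\le\langle u,b/t\rangle .$$

Fix $\xi$, let $y=\beta_t+\xi$, and choose any $\rho$ for each $t$. Along a subsequence with bounded loss, $u$ is bounded and $b/t\to e$. Every cluster point $z$ of $u$ thus has $\max_j\|z_{|J_j}\|\le\langle z,e\rangle$. Equivalently, for some $\tau\ge0$, $z$ agrees with $\tau e$ on $J_1$ and has norm at most $\tau$ on every other path. By Fatou's lemma, the supremum in (b) is at least
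$$\mathbb E\min_{\tau\ge0}\Big\{\|\xi_{|J_1}\|^2-2\tau\langle\xi,e\rangle+\tau^2+\sum_{j\ge2}\big(\|\xi_{|J_j}\|-\tau\big)_+^2\Big\}.$$
This quantity does not depend on $R$ or $e$. After division by $s$, the minimum converges in probability to
$$\min_{x\ge0}\{1+x^2+(\ell-1)(1-x)_+^2\}=2-1/\ell .$$
A second use of Fatou's lemma completes the proof. ∎

## 7 Conclusion

For ordered sparsity, the weighted wedge penalties dominate all convex penalties in maximum risk on the nested models. The unweighted wedge of [10] satisfies the best oracle inequality with leading constant two, up to an additive constant. The remaining factor two is caused by convexity itself.

Several questions remain. We have not found the best adaptive constant over all convex penalties at a fixed smoothness. Theorem 5.1 confines it to $[\underline K_\alpha,\overline K_\alpha]$ and determines it only under the additional hypothesis of part (c). We also do not know the best leading constant for a single path when $\rho$ is tuned. Finally, the proof of Theorem 3.1 uses the fact that the models are nested, and it would be interesting to find a dominating family of penalties for trees.

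## A Appendix

**Proof of Lemma 4.1.** Put $\mu=\lambda(y)$ and $m_i=\max(\mu_i,\rho)$, so that $u_i=\rho y_i/m_i$. Let $0<\epsilon\le\frac12$, and let $\tilde m_i$ be the point of $[r_i-\epsilon,r_i+\epsilon]$ nearest to $m_i$. Both $m_i$ and $\tilde m_i$ are at least $\frac12$.

We have $|1/\tilde m_i-1/r_i|\le2\epsilon/r_i^2$. By the block structure of $r$,
$$\mathbb E\sum_{i\le k}y_i^2\Big(\frac1{\tilde m_i}-\frac1{r_i}\Big)^2\le4\epsilon^2\sum_{i\le k}\frac{1+\beta_i^2}{r_i^4}\le4\epsilon^2U.\tag{A.1}$$

Next, $(1/m_i-1/\tilde m_i)^2$ is the integral of $2s^{-2}t^{-2}$ over the pairs $s<t$ lying strictly between $m_i$ and $\tilde m_i$. For such a pair and $i\le k$, the index $i$ belongs to one of the sets
$$I^+=\{i:r_i<s-\epsilon,\ \mu_i>t\},\qquad I^-=\{i:r_i>t+\epsilon,\ \mu_i<s\}.$$
In the first case we used $m_i>t>r_i\ge\rho$, which gives $m_i=\mu_i$. Therefore
$$\sum_{i\le k}y_i^2\Big(\frac1{m_i}-\frac1{\tilde m_i}\Big)^2\le2\iint_{1/2<s<t}\frac{\|y_{|I^+}\|^2+\|y_{|I^-}\|^2}{s^2t^2}\,ds\,dt.\tag{A.2}$$

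For an interval $I$, let
$$\sigma_I=\Big(\sum_{i\in I}(1+\beta_i^2)\Big)^{1/2},\qquad G_I=\big|\|y_{|I}\|-\sigma_I\big| .$$
If $I$ is deterministic, then $\|y_{|I}\|$ is a 1-Lipschitz function of $\xi$ with second moment $\sigma_I^2$. Its variance is at most one, so its mean is within one of $\sigma_I$. Gaussian concentration gives
$$\mathbb E\big[G_I^2\,\mathbf 1\{G_I\ge x\}\big]\le Ce^{-x^2/8},\qquad x\ge0.\tag{A.3}$$

Fix $s<t$ and put $\theta=t-s+\epsilon$. Let $I$ be one of the sets $I^\pm$, and suppose that it has $j\ge1$ elements.

- If $I=I^+$, it is an initial segment of $\{i:r_i<s-\epsilon\}$ and a terminal segment of $\{i:\mu_i>t\}$. The block structure gives $\sigma_I\le(s-\epsilon)\sqrt j$ and $\|y_{|I}\|\ge t\sqrt j$.
- If $I=I^-$, it is a terminal segment of $\{i:r_i>t+\epsilon\}$ and an initial segment of $\{i:\mu_i<s\}$. Hence $\sigma_I\ge(t+\epsilon)\sqrt j$ and $\|y_{|I}\|\le s\sqrt j$.

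In both cases $G_I\ge\theta\sqrt j$ and $\|y_{|I}\|\le tG_I/\theta$. Moreover, one endpoint of $I$ is deterministic, so $I$ is determined by $j$. Summing (A.3) over $j$, we obtain
$$\mathbb E\|y_{|I^\pm}\|^2\le\frac{Ct^2}{\theta^2}\sum_{j\ge1}e^{-\theta^2j/8}\le\frac{Ct^2}{\theta^4}.$$
Thus the expectation of (A.2) is at most
$$C\iint_{1/2<s<t}s^{-2}(t-s+\epsilon)^{-4}\,ds\,dt\le C\epsilon^{-3}.$$
Together with (A.1), this bounds the quantity in the lemma by $C(\epsilon^2U+\epsilon^{-3})$. We take $\epsilon=\frac12(1+U)^{-1/5}$. ∎
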